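\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\sloppy

\title{Guessing erased characters by counting (a short proof of the
large deviation principle for subordinated guesswork)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some characters of an i.i.d.\ string over a finite alphabet are
erased, independently of the string, and a listener tries completions
in order of likelihood. Suppose that the erased fraction satisfies a
large deviation principle with a convex rate function. Christiansen,
Duffy, du Pin Calmon and M\'edard showed that the scaled logarithm of
the number of guesses then does too, and that its scaled cumulant
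generating function is the composition of those of the noise and of
ordinary guesswork. Here we derive their theorem from one counting
estimate, which holds uniformly in the number of erasures. No earlier
result on guesswork is assumed. Ties between words, linear parts of
the rate function and a vanishing erased fraction are all covered by
the same argument.
\end{abstract}

\section{Introduction}

This paper gives a short, self-contained proof of the theorem of
Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM} on
guessing the erased part of a string. To fix ideas, suppose that an
access code is overheard through a fading link, so that runs of its
characters are lost. The listener sees where the gaps are and tries
completions until one is accepted. How likely is it that this takes
far fewer, or far more, attempts than usual?

The answer is \cite[Theorem 1]{CDCM}, which is also
Theorem~\ref{thm:main} below. It assumes that the characters are
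i.i.d.\ on a finite alphabet, that the erasures are independent of
them, and that the erased fraction satisfies a Large Deviation
Principle (LDP) with a convex rate function. It gives an LDP for the
logarithm of the number of guesses and identifies the scaled Cumulant
Generating Function (sCGF).

The original proof has two layers. The first is the LDP for a string
of fixed length, imported from \cite{CD}. That result rests on moment
asymptotics \cite{Arikan,PS}, a theorem of G\"artner--Ellis type, and
separate arguments for the linear part of the rate function, where
that theorem gives no lower bound. The second layer obtains a joint
LDP for the guesswork and the number of erasures from the
probabilities of shrinking balls, with extra cases when the erased
fraction is zero, and then applies the contraction principle.

We replace both layers by the single estimate \eqref{eq:key}. Its
upper bound is the pigeonhole principle: many of the first $j$
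guesses have the same type. Its lower bound is the converse remark: if
$j$ words have the same type, then each of the first $j$ guesses is at
least as likely as they are. The LDP and the sCGF both follow by
averaging this estimate over the noise, and the fixed-length LDP for
i.i.d.\ sources becomes a special case. The outside tools are the
standard count of types, the Laplace principle and convex duality.

Types have long been used to study guessing \cite{AM}, and they
underlie the treatment of its large deviations in \cite{Mismatch},
which builds on \cite{Tilt}. The closest counting arguments are those
of Cohen \cite{Cohen} and of Girish, Motter and Telatar \cite{GMT}.
The latter obtain tail exponents for i.i.d.\ sources with memoryless
side information, and simplify their presentation by assuming a unique
most likely character. Both papers estimate the rank of a word of
given type. We instead estimate the probability of a given rank,
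which does not depend on how ties are broken. We also borrow the
harmonic sum bound from \cite{Arikan}, and the use of monotonicity for
lower bounds from \cite{CD}. General LDPs for mixtures \cite{Biggins}
and for conditional guesswork \cite{Li} are related, but are not used.

\section{Guesswork and types}

We first fix notation and state the textbook facts that we need.
Logarithms are natural. Let $W_n$ be a random word of length $n$ over
a finite alphabet $\A$ with $m$ characters.

\begin{assumption}
\label{ass:source}
The characters of $W_n$ are i.i.d.\ with law $p=(p_i)_{i\in\A}$.
\end{assumption}

List the words of length $n$ in order of non-increasing probability,
breaking ties in any way. The position $G(w)$ of $w$ in this list is
its guesswork \cite{Massey}, and the empty word has guesswork $1$. Thus
\[
\pi_n(j)=P(G(W_n)=j),\qquad 1\le j\le m^n,
\]
is the $j$th largest word probability. Deleting characters of
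probability zero does not change the law of $G(W_n)$, so we take every
$p_i>0$.

For a probability vector $q$ on $\A$, write
\[
H(q)=-\sum_i q_i\log q_i,\qquad C(q)=-\sum_i q_i\log p_i .
\]
The type of a non-empty word is its vector of character frequencies.
A word of length $n$ and type $q$ has probability $e^{-nC(q)}$. There
are at most $(n+1)^m$ types of length $n$, and the number $t_n(q)$ of
words of type $q$ satisfies \cite[Section 11.1]{CT}
\begin{equation}
\label{eq:types}
(n+1)^{-m}e^{nH(q)}\le t_n(q)\le e^{nH(q)} .
\end{equation}

We use the LDP in the form of the Laplace principle, due to Varadhan
and Bryc \cite[Theorems 1.2.1 and 1.2.3]{DE}. Let $\{Y_k\}$ take values
in a compact interval $J$, and let $I:\R\to[0,\infty]$ be lower
semicontinuous and infinite off $J$. Then $\{Y_k\}$ satisfies an LDP
with rate function $I$ if and only if
\begin{equation}
\label{eq:laplace}
\lim_{k\to\infty}\frac1k\log E\big(e^{kf(Y_k)}\big)
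=\max_{x\in J}\,(f(x)-I(x))
\end{equation}
for every continuous $f:J\to\R$.

Finally, define
\[
\Lambda_G(\alpha)=
\begin{cases}
(1+\alpha)\log\sum_i p_i^{1/(1+\alpha)} & \text{if }\alpha>-1,\\
\log\max_i p_i & \text{if }\alpha\le-1,
\end{cases}
\]
and $\Lambda_G^*(z)=\sup_{\alpha\in\R}(\alpha z-\Lambda_G(\alpha))$.
For $\alpha>-1$ we have $\Lambda_G(\alpha)=\alpha R(1/(1+\alpha))$,
where $R$ is the R\'enyi entropy of $p$. That $\Lambda_G$ is the sCGF
of fixed-length guesswork \cite{Arikan,PS,CD} is not assumed, and will
be recovered in Corollary~\ref{cor:growth}. We need only a description
of $\Lambda_G^*$ in terms of the compact convex set
\[
K=\{(z,q): q\text{ a probability vector},\ 0\le z\le H(q)\}.
\]

\begin{proposition}
\label{prop:dual}
For $z\in[0,\log m]$,
\begin{equation}
\label{eq:dual}
\Lambda_G^*(z)=\min_{q:\,(z,q)\in K}\,(C(q)-z),
\end{equation}
and $\Lambda_G^*(z)=\infty$ for all other $z$.
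\end{proposition}

\begin{IEEEproof}
Call the proposed function $I$. Its epigraph is the sum of a linear
image of $K$ and a vertical half-line, so it is closed and convex. By
convex duality \cite[Theorem 12.2]{Rock}, $I=I^{**}$. It therefore
suffices to show that
\[
I^*(\alpha)=\max_{(z,q)\in K}\big((1+\alpha)z-C(q)\big)
\]
equals $\Lambda_G(\alpha)$. If $\alpha\le-1$, the best $z$ is $0$,
which gives $\log\max_i p_i$. If $\alpha>-1$, the best $z$ is $H(q)$,
which gives
\[
(1+\alpha)\max_q\sum_i q_i\log\frac{p_i^{1/(1+\alpha)}}{q_i}.
\]
By Jensen's inequality this is at most $\Lambda_G(\alpha)$, and
equality holds at $q_i\propto p_i^{1/(1+\alpha)}$.
\end{IEEEproof}

\section{Subordinated guesswork - a direct proof}

Suppose that $N_k\in\{0,\dots,k\}$ characters are erased from a string
of length $k$. The erasures may be correlated with one another.

\begin{assumption}
\label{ass:noise}
The erasures are independent of the string, and $\{N_k/k\}$ satisfies
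an LDP with a convex rate function $\Lambda_N^*$ that is infinite off
$[0,1]$.
\end{assumption}

Given $N_k=n$, the missing characters are distributed as $W_n$,
whatever the listener has seen. The number of guesses, written
$G(W_{N_k})$, thus has conditional law $\pi_n$. By \eqref{eq:laplace},
the sCGF of the noise is
\[
\Lambda_N(\beta)=\max_{y\in[0,1]}\,(\beta y-\Lambda_N^*(y)).
\]
At $y=0$, the expression $y\Lambda_G^*(x/y)$ is understood to be $0$
if $x=0$ and $\infty$ otherwise.

\begin{theorem}[\cite{CDCM}]
\label{thm:main}
Under Assumptions \ref{ass:source} and \ref{ass:noise},
$\{k^{-1}\log G(W_{N_k})\}$ satisfies an LDP with the convex rate
function
\begin{equation}
\label{eq:rate}
\Lambda_{NG}^*(x)=\inf_{y\in[0,1]}
\Big(y\Lambda_G^*\Big(\frac xy\Big)+\Lambda_N^*(y)\Big).
\end{equation}
Its sCGF is the Legendre--Fenchel transform of $\Lambda_{NG}^*$, and
for every $\alpha\in\R$ it is given by
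\begin{equation}
\label{eq:scgf}
\lim_{k\to\infty}\frac1k\log E\big(G(W_{N_k})^\alpha\big)
=\Lambda_N(\Lambda_G(\alpha)).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $y\in[0,1]$ we have
$y\Lambda_G^*(x/y)=\sup_\alpha(\alpha x-y\Lambda_G(\alpha))$. As a
supremum of linear functions, one of which is zero, this is
non-negative, convex and lower semicontinuous in $(x,y)$. Adding
$\Lambda_N^*(y)$ and minimizing over the compact interval $[0,1]$
preserves these properties. So $\Lambda_{NG}^*$ is a convex rate
function, and by Proposition~\ref{prop:dual} it is infinite off
$[0,\log m]$.

To verify \eqref{eq:laplace}, fix a continuous $f:[0,\log m]\to\R$ and
put $\phi_k(j)=\exp(kf(k^{-1}\log j))$. For $y\in[0,1]$ let
\begin{equation}
\label{eq:F}
F(y)=\max_{(z,q)\in K}\big(f(yz)+yz-yC(q)\big).
\end{equation}
This is continuous, being the maximum of a jointly continuous function
over a fixed compact set. We claim that, uniformly in $0\le n\le k$,
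\begin{equation}
\label{eq:key}
\sum_{j=1}^{m^n}\pi_n(j)\phi_k(j)=e^{kF(n/k)+o(k)}.
\end{equation}
Here and below, each $o(k)$ is bounded in absolute value by
$k\epsilon_k$, where $\epsilon_k\to0$ depends only on $f$ and $p$.

For $n=0$ the sum is $e^{kf(0)}=e^{kF(0)}$. Let $n\ge1$, and write
$y=n/k$ and $M=(k+1)^m$. Since $f$ is uniformly continuous, whenever
$1\le j\le m^n$, $z\in[0,\log m]$ and $\log j=nz+o(k)$, we have
\begin{equation}
\label{eq:slow}
\phi_k(j)=j^{-1}e^{k(f(yz)+yz)+o(k)}.
\end{equation}

\emph{Upper bound.} Fix $j$. At least $j/M$ of the first $j$ guesses
have a common type $q$. Hence $\pi_n(j)\le e^{-nC(q)}$ and, by
\eqref{eq:types}, $\log j\le nH(q)+\log M$. Put
$z=\min(n^{-1}\log j,H(q))$. Then $(z,q)\in K$ and
$|\log j-nz|\le\log M$, so \eqref{eq:slow} gives
\[
\pi_n(j)\phi_k(j)\le j^{-1}e^{kF(y)+o(k)}.
\]
Now sum over $j$, using $\sum_{j\le m^n}j^{-1}\le1+k\log m$.

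\emph{Lower bound.} Let $(z,q)$ attain the maximum in \eqref{eq:F}.
Round each $nq_i$ up or down to obtain a type $q'$ of length $n$. By
uniform continuity, this changes $nH$ and $nC$ by at most $n\delta_n$,
where $\delta_n\to0$ does not depend on $q$, and
$\max_{n\le k}n\delta_n=o(k)$. Put
\[
b=\min\big(t_n(q'),\lceil e^{nz}\rceil\big).
\]
From \eqref{eq:types} and $z\le H(q)$ we get $\log b=nz+o(k)$. At least
$b$ words have type $q'$, so $\pi_n(j)\ge e^{-nC(q')}$ for all
$j\le b$. For $b/2\le j\le b$, \eqref{eq:slow} therefore gives
\[
\pi_n(j)\phi_k(j)\ge j^{-1}e^{kF(y)+o(k)}.
\]
The sum of $j^{-1}$ over this range is at least $1/2$, which proves
\eqref{eq:key}.

\emph{Averaging over the noise.} Take the expectation of
\eqref{eq:key} at $n=N_k$, and apply \eqref{eq:laplace} to $\{N_k/k\}$
and $F$:
\begin{equation}
\label{eq:limit}
\lim_{k\to\infty}\frac1k\log E\big(\phi_k(G(W_{N_k}))\big)
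=\max_{y\in[0,1]}(F(y)-\Lambda_N^*(y)).
\end{equation}
Maximizing over $q$ in \eqref{eq:F} by Proposition~\ref{prop:dual}, and
setting $x=yz$, we find that
\[
F(y)=\max_{x\in[0,\log m]}\big(f(x)-y\Lambda_G^*(x/y)\big).
\]
So the limit in \eqref{eq:limit} is $\max_x(f(x)-\Lambda_{NG}^*(x))$.
As $f$ was arbitrary, the LDP follows from \eqref{eq:laplace}.

For $f(x)=\alpha x$ we have $\phi_k(j)=j^\alpha$, and the limit just
found is the Legendre--Fenchel transform of $\Lambda_{NG}^*$. Moreover,
$F(y)=y\Lambda_G(\alpha)$ by the proof of Proposition~\ref{prop:dual},
so \eqref{eq:limit} is exactly \eqref{eq:scgf}.
\end{IEEEproof}

The convexity of $\Lambda_N^*$ was used only to show that
$\Lambda_{NG}^*$ is convex. The theorem also returns the fixed-length
result of \cite{CD} for i.i.d.\ sources, and the growth rates of
\cite[Corollary 1]{CDCM}.

\begin{corollary}
\label{cor:growth}
Under Assumption~\ref{ass:source}, $\{k^{-1}\log G(W_k)\}$ has sCGF
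$\Lambda_G$ and satisfies an LDP with rate function $\Lambda_G^*$. If
Assumption~\ref{ass:noise} also holds, then
\begin{align*}
\log E\big(G(W_{N_k})\big)&=k\Lambda_N(R(1/2))+o(k),\\
E\big(\log G(W_{N_k})\big)&=H(p)E(N_k)+o(k).
\end{align*}
\end{corollary}

\begin{IEEEproof}
Take $N_k=k$ for the first statement, and $\alpha=1$ in
\eqref{eq:scgf} for the second. For the third, note that $C(q)-z$ is
the sum of the relative entropy $D(q\|p)$ and $H(q)-z$, both
non-negative on $K$. By \eqref{eq:dual}, $\Lambda_G^*$ vanishes only at
$H(p)$. The bounded variables $n^{-1}\log G(W_n)$ therefore converge to
$H(p)$ in probability, and so in mean. Hence
$E(\log G(W_n))=nH(p)+o(k)$ uniformly in $n\le k$, and we average over
$n=N_k$.
\end{IEEEproof}

\section{Examples}

The first example shows why ties cause no extra work. Suppose that $r$
characters share the largest probability. The uniform law on them
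minimizes $C$ and has entropy $\log r$, so \eqref{eq:dual} gives
\[
\Lambda_G^*(z)=-\log\max_i p_i-z,\qquad 0\le z\le\log r.
\]
This is the linear segment that is treated separately in \cite{CD}.
Here it is covered by allowing $z<H(q)$, that is, by using only part of
a type class in the lower bound.

The second shows the purpose of the uniformity in \eqref{eq:key}. For a
uniform source, $\pi_n(j)=m^{-n}$, so a fixed set of ranks in
$\{1,\dots,m^n\}$ loses probability as the word grows longer. The lower
bound displayed in the proof in \cite{CDCM}, which replaces $N_k$ by
the shortest length in a window, consequently needs an error term.
Estimate \eqref{eq:key} treats every length at once, and no comparison
between lengths is required.

Last, take the two channels compared in \cite{CDCM}, with a uniform
binary source. If characters are erased independently with probability
$\rho$, then $\Lambda_N(\beta)=\log(1-\rho+\rho e^\beta)$, and the mean
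guesswork grows at rate $\log(1+\rho)$. If a fixed fraction $\mu$ is
erased, the rate is $\mu\log2$. For $\rho=0.5$ and $\mu=0.55$ these
rates are about $0.405$ and $0.381$. As observed in \cite{CDCM}, the
channel that erases more on average can have the smaller mean
guesswork.

\section{Conclusions}

For an i.i.d.\ source on a finite alphabet and independent erasures
whose frequency satisfies an LDP with a convex rate function, the
theorem of \cite{CDCM} follows from two elementary bounds on the
probability of the $j$th guess. Once these bounds are summed against a
continuous test function, the noise enters through one application of
the Laplace principle. The counting uses the independence of the
characters, so the fixed-length results of \cite{CD} for sources with
memory are not reproved here.

\end{document}
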